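# Locality and Weight Sharing: A Short Proof of the Sample Complexity Separation between CNNs, LCNs, and FCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahoti, Karp, Winston, Singh and Li (2024) separated convolutional, locally connected and fully connected networks (CNNs, LCNs and FCNs) on a task where a signal occupies one of $k$ patches of dimension $d$, in noise of variance $\sigma^2$. Under equivariant training, their bounds are $\Omega(\sigma^2k^2d)$ samples for FCNs, $\tilde O(\sigma^2k(k+d))$ and $\Omega(\sigma^2kd)$ for LCNs, and $\tilde O(\sigma^2(k+d))$ for CNNs. We derive all four from two short arguments. For the lower bounds, we erase the signal at one position and pay for the erasure with the Cauchy–Schwarz inequality. For the upper bounds, we set each filter to the top singular vector of the patches it reads. The upper bounds also improve: CNNs need $O(1+\sigma^2d)$ samples, and the sample complexity of LCNs is $\Theta(k(1+\sigma^2d))$.

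## 1 Introduction

A convolutional network differs from a fully connected one in two ways: each node reads a single patch, and all nodes use the same filter. A locally connected network has only the first property. Comparing the three shows how many samples each property saves. Since an FCN can represent the other two, the comparison must restrict the training algorithm. Li et al. (2021) and Wang & Wu (2023) did so by requiring equivariance, a symmetry that gradient descent has.

Lahoti et al. (2024) made this comparison on their Dynamic Signal Distribution (DSD). The table lists their formal bounds for expected risk $\delta=1/400$, next to ours. Our four main theorems carry the same numbers as theirs.

| Theorem | Lahoti et al. | This paper |
|---|---|---|
| 6.1, FCN lower bound | $\Omega(\sigma^2k^2d+k)$ | $\max(b_{\min}^2\sigma^2k^2d/128,\ k/2)$ |
| 6.2, LCN upper bound | $\max(O(\sigma^2k(k+d)\ln kd),\ 80k\ln kd)$ | $\lceil k\max(10^6\sigma^2d,\ 100)\rceil$ |
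| 7.1, LCN lower bound | $\Omega(\sigma^2kd+k)$ | $\max(\sigma^2kd/32,\ k/2)$ |
| 7.2, CNN upper bound | $\max(O(\sigma^2(k+d)\ln kd),\ 10)$ | $\lceil 10^6\sigma^2d\rceil$ |

Our hypotheses are no stronger than theirs. They take $k,d$ large and, except in Theorem 7.1, assume $\sigma=\tilde O(1/\sqrt k)$. Their analysis spells this out as
$$100\,\sigma\sqrt{k\ln^3(kd)}\le 1. \tag{1}$$
We need only $\sigma\le10^{-3}/\sqrt k$, which follows from (1) once $kd\ge104$. We do not need their condition $k=O(e^d)$. As in their formal statement, the FCN bound assumes a final bias of at least $b_{\min}$, which they set to $10^{-2}$.

Their formal lower bounds write the term of order $k$ as $40k$. Appendix E shows that this can hold only up to a constant factor, and that the bias assumption cannot be dropped.

The original lower bounds pass through a chain of minimax reductions, a Gilbert–Varshamov packing and a variant of Fano's inequality. For FCNs they also use a node identification procedure and a boosting step. We replace all of this with one comparison. If the signal at position $t$ is erased from the training set, an equivariant algorithm cannot favor the true direction over its rotations. It then succeeds at that position with exponentially small probability. Only about $n/k$ of the $n$ samples were changed, so the success probability was small before the erasure too.

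The original upper bounds follow two gradient steps, separately for each architecture. We observe that the patches read by a filter form a rank-one matrix plus noise, and that $\sigma\sqrt k\ll1$ makes the noise small in spectral norm. One singular value decomposition per filter therefore suffices, and this algorithm is equivariant and efficient. The theorems ask for nothing more. Since Lahoti et al. use gradient descent, Appendix D also proves the improved orders for two gradient steps.

## 2 Other Related Works

The closest work is Lahoti et al. (2024), and we know of no other proof of their theorem. We keep several of their ideas: treating one position at a time, working orthogonally to the other $k-1$ means, showing that low risk forces some node to align with the signal, and bounding the output variance by $k\sigma^2$. We use none of their lemmas. Their task and activation function build on Karp et al. (2021).

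Lower bounds from rotation invariance appear already in Ng (2004). Warmuth et al. (2024) and Ghosh et al. (2026) obtain them for sparse targets by averaging over rotations. Mori & Weber (2026) compare CNNs and LCNs in a different, teacher–student model.

Our two tools adapt standard methods. Small-ball probabilities replace packings in Duchi & Wainwright (2013), and Chen et al. (2016) combine them with general divergences, including the $\chi^2$ divergence that we use. Removing one planted component and counting the affected samples is familiar from bandit lower bounds (Auer et al., 2002). Our spectral estimate is an elementary perturbation bound in the spirit of Wedin (1972). Singular vectors were used to learn Gaussian mixtures by Vempala & Wang (2004), and as convolutional filters by Chan et al. (2015).

## 3 Notation

**Vectors and matrices.** A vector $x\in\mathbb R^{kd}$ has patches $x^{(1)},\dots,x^{(k)}\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $h_+,h_-$ for the coordinatewise positive and negative parts of $h$.

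**Subspaces.** For a subspace $H\subseteq\mathbb R^{kd}$, let $\mathbb S(H)$ be its unit sphere with the uniform probability measure. Let $\mathcal O(H)$ be the group of orthogonal maps that fix $H^\perp$ pointwise.

**Probability.** The letter $g$ denotes a standard Gaussian vector, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

## 4 Setting

### 4.1 Dynamic Signal Distribution (DSD)

Fix $\sigma>0$ and an unknown unit vector $w^\star\in\mathbb R^d$. Let $\mu_t\in\mathbb R^{kd}$ have $w^\star$ in patch $t$ and zeros elsewhere. For a unit vector $u\in\mathbb R^{kd}$, let $Q_u$ be the law of $(x,y)$, where $y$ is a uniform sign independent of $g$ and $x=y(u+\sigma g)$. Then
$$\mathrm{DSD}=\frac1k\sum_{t=1}^kQ_{\mu_t}.$$
The *position* of a sample is the index $t$ of the component that generated it.

### 4.2 Neural Network Architectures

For $b\ge0$, let $\phi_b(z)=\max(z-b,0)-\max(-z-b,0)$. This function is odd, nondecreasing and $1$-Lipschitz. It vanishes on $[-b,b]$ and satisfies $|\phi_b(z)-z|\le b$. The three models are
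$$\text{FCN: }\sum_{i=1}^k\phi_b(\langle w_i,x\rangle),\qquad \text{LCN: }\sum_{i=1}^k\phi_b(\langle w_i,x^{(i)}\rangle),\qquad \text{CNN: }\sum_{i=1}^k\phi_b(\langle w,x^{(i)}\rangle).$$
Every weight vector has norm at most $1$. We write $\mathcal M[\theta]$ for the network whose weights and bias are $\theta$.

## 5 Mathematical Background

### 5.1 Technical Definitions

The risk of $f$ is $R(f,P)=\mathbb E_{(x,y)\sim P}(f(x)-y)^2$. All our networks are odd functions, so
$$R(f,Q_u)=\mathbb E\,(1-f(u+\sigma g))^2. \tag{2}$$

Given a sample $S$ of size $n$, an *iterative algorithm* draws $\theta^0$ independently of $S$ and applies measurable updates $\theta^s=F^s(\theta^{s-1},S)$ for $s=1,\dots,T$. It returns $f_S=\mathcal M[\theta^T]$. Its *sample complexity* $n_\delta$ is the least $n$ with $\mathbb E\,R(f_S,\mathrm{DSD})\le\delta$ for $S\sim\mathrm{DSD}^n$.

### 5.2 Equivariant Algorithms

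Let $US$ be the sample obtained by applying $U$ to every input in $S$.

**Definition 1** (Li et al., 2021; Lahoti et al., 2024). An algorithm is *$\mathcal U$-equivariant* if for each $U\in\mathcal U$ there is an orthogonal map $V$ of the parameters such that:

1. $\mathcal M[V\theta](Ux)=\mathcal M[\theta](x)$ for all $\theta,x$;
2. $F^s(V\theta,US)=VF^s(\theta,S)$ for all $s,\theta,S$;
3. $V\theta^0$ has the same law as $\theta^0$.

By induction, the run on $US$ that starts at $V\theta^0$ ends at $V\theta^T$. Hence, for every fixed $S$ and unit vector $u$,
$$R(f_{US},Q_{Uu})\overset d=R(f_S,Q_u). \tag{3}$$

The group for FCNs is $\mathcal U_F=\mathcal O(kd)$. The group $\mathcal U_L$ for LCNs is generated by the permutations of patches and the block diagonal matrices $\mathrm{Block}(U_1,\dots,U_k)$ with $U_i\in\mathcal O(d)$. The group $\mathcal U_C$ for CNNs is defined in the same way with $U_1=\dots=U_k$.

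### 5.3 Erasure and Spectral Estimation

Say that $f$ *fits* a unit vector $u$ if $R(f,Q_u)<1/4$. Both lower bounds come from the following theorem, proved in Appendix B.

**Theorem 5.1 (Erasure).** *Let $0<p\le1/16$. Suppose that for each $t$ there is a subspace $H_t$, containing $\mu_t$ and orthogonal to every other $\mu_i$, such that*

- *the algorithm is $\mathcal O(H_t)$-equivariant, and*
- *each network it can return fits at most a fraction $p$ of $\mathbb S(H_t)$.*

*Then $\mathbb E\,R(f_S,\mathrm{DSD})\ge1/16$ whenever $n\le\max\big(k/2,\ \tfrac14\sigma^2k\ln(1/p)\big)$.*

For the upper bounds, let $Z$ be a matrix with $d$ columns and let $v$ be a top unit eigenvector of $Z^\top Z$. Define
$$\hat w(Z)=\operatorname{sign}\big(\|(Zv)_+\|-\|(Zv)_-\|\big)\,v,$$
with $\operatorname{sign}(0)=0$. If the top eigenvalue is not simple, put $\hat w(Z)=0$. Replacing $v$ by $-v$ does not change the result. Therefore, for every permutation matrix $\Pi$ and every $U\in\mathcal O(d)$,
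$$\hat w(\Pi ZU^\top)=U\hat w(Z). \tag{4}$$
The next theorem is proved in Appendix C.

**Theorem 5.2 (Spectral estimate).** *Let $Z=r\,w^{\star\top}+\sigma G$, where $G\in\mathbb R^{L\times d}$ has independent standard Gaussian entries and $r\in\{0,1\}^L$ is independent of $G$. Let $N=\|r\|^2$. For every $M>0$,*
$$\big\|1-\langle\hat w(Z),w^\star\rangle\big\|_{L^2}\le9\sigma\sqrt{L/M}+22\sigma\sqrt{d/M}+2\,\mathbb P(N<M/2)^{1/2}.$$

Finally, aligned filters give low risk.

**Lemma 5.3.** *Let $f$ be a random LCN with filters $w_1,\dots,w_k$ and fixed bias $b$. This includes CNNs, whose filters coincide. Then*
$$\big(\mathbb E\,R(f,\mathrm{DSD})\big)^{1/2}\le\max_t\|1-\langle w_t,w^\star\rangle\|_{L^2}+b+\sigma\sqrt k.$$

*Proof.* Fix $f$. The $k$ terms of $f(\mu_t+\sigma g)$ are independent, and each has variance at most $\sigma^2$ because $\phi_b$ is $1$-Lipschitz. Term $t$ has mean within $b$ of $\langle w_t,w^\star\rangle$, and the others have mean zero. By (2),
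$$R(f,Q_{\mu_t})^{1/2}\le1-\langle w_t,w^\star\rangle+b+\sigma\sqrt k.$$
Take $L^2$ norms over $f$, then square and average over $t$. ∎

## 6 FCNs vs LCNs Separation Results

**Theorem 6.1.** *Let $b_{\min}>0$, $d\ge2$, $\sigma^2\le b_{\min}^2/(8\ln2k)$ and $kd\,b_{\min}^2\ge32\ln(16k)$. Consider a $\mathcal U_F$-equivariant algorithm that returns FCNs with bias at least $b_{\min}$. For every $\delta<1/16$,*
$$n_\delta>\max\big(k/2,\ b_{\min}^2\sigma^2k^2d/128\big).$$

For $b_{\min}=10^{-2}$, the noise hypothesis holds whenever $\sigma\le10^{-3}/\sqrt k$.

*Proof.* Let $H_t$ be the orthogonal complement of $\{\mu_i:i\ne t\}$. Its dimension is $kd-k+1\ge kd/2$.

Fix a possible output $f$, and suppose $\langle w_i,u\rangle\le b_{\min}/2$ for all $i$. With probability at least $1-ke^{-b_{\min}^2/(8\sigma^2)}\ge1/2$, all of the values $\langle w_i,u+\sigma g\rangle$ are at most $b_{\min}$. In that case $f(u+\sigma g)\le0$. So $R(f,Q_u)\ge1/2$ by (2), and $f$ does not fit $u$.

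The vectors that $f$ fits thus lie in $k$ spherical caps. By the cap bound (Fact A.1), their fraction of $\mathbb S(H_t)$ is at most
$$ke^{-kd\,b_{\min}^2/16}\le p:=e^{-kd\,b_{\min}^2/32}\le1/16.$$
Apply Theorem 5.1. ∎

**Theorem 6.2.** *Let $\sigma\le10^{-3}/\sqrt k$. There is a $\mathcal U_L$-equivariant algorithm that trains LCNs to expected risk at most $1/400$ whenever $n\ge k\max(10^6\sigma^2d,\,100)$.*

*Proof.* Let $Z_t$ be the $n\times d$ matrix with rows $y_jx_j^{(t)}$. Start at $\theta^0=0$ and make one update, which sets $w_t=\hat w(Z_t)$ for every $t$ and $b=10^{-2}$.

*Equivariance.* Given $U\in\mathcal U_L$, let $V$ apply $U$ to the concatenated filters and fix $b$. Conditions 1 and 3 of Definition 1 are immediate, and condition 2 follows from (4).

*Risk.* Each $Z_t$ has the form in Theorem 5.2, with $L=n$ and $N\sim\mathrm{Bin}(n,1/k)$. Take $M=n/k$. The Chernoff bound gives $\mathbb P(N<M/2)\le e^{-M/8}$, so
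$$\|1-\langle w_t,w^\star\rangle\|_{L^2}\le9\sigma\sqrt k+22\sigma\sqrt{d/M}+2e^{-M/16}\le0.009+0.022+0.004.$$
By Lemma 5.3, the expected risk is at most $(0.035+0.01+0.001)^2<1/400$. ∎

## 7 LCNs vs CNNs Separation Results

**Theorem 7.1.** *Let $d\ge23$ and $\sigma>0$. For every $\mathcal U_L$-equivariant algorithm that trains LCNs, and every $\delta<1/16$,*
$$n_\delta>\max\big(k/2,\ \sigma^2kd/32\big).$$

*Proof.* Let $H_t$ be the space of vectors supported on patch $t$, so that $\mathcal O(H_t)\subseteq\mathcal U_L$.

Fix an LCN $f$ and a vector $u\in\mathbb S(H_t)$ with $\langle w_t,u^{(t)}\rangle\le1/2$. Adding $u$ to an input affects only node $t$, and $\phi_b$ is nondecreasing and $1$-Lipschitz. Hence $f(u+\sigma g)\le f(\sigma g)+1/2$. Since $f$ is odd, $\mathbb Ef(\sigma g)=0$. Jensen's inequality in (2) now gives $R(f,Q_u)\ge1/4$.

The vectors of $\mathbb S(H_t)$ that $f$ fits thus lie in one cap, of measure at most $p:=e^{-d/8}\le1/16$. Apply Theorem 5.1. ∎

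**Theorem 7.2.** *Let $\sigma\le10^{-3}/\sqrt k$. There is a $\mathcal U_C$-equivariant algorithm that trains CNNs to expected risk at most $1/400$ whenever $n\ge10^6\sigma^2d$.*

*Proof.* Let $Z$ have all $nk$ signed patches $y_jx_j^{(i)}$ as its rows. Start at $\theta^0=0$ and set $w=\hat w(Z)$ and $b=10^{-2}$ in one update.

*Equivariance.* An element of $\mathcal U_C$ permutes the patches and applies a single $U_1\in\mathcal O(d)$ to each. Take $V(w,b)=(U_1w,b)$ and use (4).

*Risk.* Apply Theorem 5.2 with $L=nk$ and $N=M=n$. It gives $\|1-\langle w,w^\star\rangle\|_{L^2}\le0.031$. By Lemma 5.3, the expected risk is at most $0.042^2<1/400$. ∎

## 8 Conclusion and Future Work

For $\sigma\le10^{-3}/\sqrt k$ and large $d$, the sample complexities at risk $1/400$ are $O(1+\sigma^2d)$ for CNNs, $\Theta(k+\sigma^2kd)$ for LCNs, and $\Omega(k+\sigma^2k^2d)$ for FCNs with bias at least $10^{-2}$. When $\sigma^2d\ge1$, locality and weight sharing each save a factor of order at least $k$.

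Theorem 5.1 depends on the architecture only through the fraction of directions that one network can fit. Bounding that fraction for deeper networks would extend the lower bounds to them.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- T.-H. Chan, K. Jia, S. Gao, J. Lu, Z. Zeng and Y. Ma. PCANet: A simple deep learning baseline for image classification? *IEEE Trans. Image Process.*, 2015.
- X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. *JMLR*, 2016.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
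- A. Ghosh, B. Yu, M. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- S. Karp, E. Winston, Y. Li and A. Singh. Local signal adaptivity: Provable feature learning in neural networks beyond kernels. *NeurIPS*, 2021.
- A. Lahoti, S. Karp, E. Winston, A. Singh and Y. Li. Role of locality and weight sharing in image-based tasks: A sample complexity separation between CNNs, LCNs, and FCNs. *ICLR*, 2024. arXiv:2403.15707.
- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- F. Mori and M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.*, 2004.
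- Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404, 2023.
- M. Warmuth, W. Kotłowski, M. Jones and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
- P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

## Appendix A: Restated Standard Bounds

Besides the Gaussian tail bound and the Chernoff bound, we cite two facts.

**Fact A.1** (Ball, 1997, Lemma 2.2). *Let $\dim H=D$, $\|w\|\le1$ and $s>0$. The set $\{u\in\mathbb S(H):\langle w,u\rangle>s\}$ has measure at most $e^{-Ds^2/2}$.*

The usual statement has $w\in\mathbb S(H)$. Projecting $w$ onto $H$ and normalizing can only enlarge the set.

**Fact A.2** (Davidson & Szarek, 2001, Theorem II.13). *If $G\in\mathbb R^{L\times d}$ has independent standard Gaussian entries, then $\mathbb P(\|G\|>\sqrt L+\sqrt d+s)\le e^{-s^2/2}$ for all $s\ge0$.*

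Integrating this tail gives $(\mathbb E\|G\|^2)^{1/2}\le\sqrt L+\sqrt d+\sqrt2$.

## Appendix B: Proof of Theorem 5.1

Fix $t$. Condition on the labels and positions of the training samples, and let $N$ be the number with position $t$. The inputs are then jointly Gaussian with covariance $\sigma^2I$. Let $\mathbb P_1$ be their joint law with $\theta^0$. Let $\mathbb P_0$ be the same law with the means of those $N$ samples replaced by zero.

*With the signal erased.* The remaining means lie in $H_t^\perp$. So under $\mathbb P_0$, the samples $US$ and $S$ have the same law for every $U\in\mathcal O(H_t)$. This group is transitive on $\mathbb S(H_t)$, so by (3) the probability $\mathbb P_0(f_S\text{ fits }u)$ is the same for all $u\in\mathbb S(H_t)$. By Fubini's theorem, its average over $u$ is at most $p$. Hence $\mathbb P_0(f_S\text{ fits }\mu_t)\le p$.

*With the signal restored.* The mean vectors of the two laws are at distance $\sqrt N$, so $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=e^{N/\sigma^2}$. By Cauchy–Schwarz,
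$$\mathbb P_1(f_S\text{ fits }\mu_t)\le\big(p\,e^{N/\sigma^2}\big)^{1/2}. \tag{5}$$

*Removing the conditioning.* Put $q=\frac12\sigma^2\ln(1/p)$. The hypothesis on $n$ says that $\mathbb EN=n/k\le\frac12\max(1,q)$. By Markov's inequality, $N<\max(1,q)$ with probability at least $1/2$. As $N$ is an integer, this implies $N\le q$, and then (5) is at most $p^{1/4}\le1/2$.

So $f_S$ fails to fit $\mu_t$ with probability at least $1/4$, and $\mathbb E\,R(f_S,Q_{\mu_t})\ge1/16$. Average over $t$. ∎

## Appendix C: Proof of Theorem 5.2

Since $Z$ has a density, the top eigenvalue of $Z^\top Z$ is almost surely simple. Put $\nu=\sigma\|G\|$ and $\Delta=1-\langle\hat w(Z),w^\star\rangle\in[0,2]$. We claim that almost surely
$$\sqrt N\,\Delta\le6\nu. \tag{6}$$

This is trivial if $\sqrt N\le3\nu$, so assume $\sqrt N>3\nu$. Choose the top eigenvector $v$ with $a=\langle v,w^\star\rangle\ge0$. Since $Zv=ar+\sigma Gv$,
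$$\sqrt N-\nu\le\|Zw^\star\|\le\|Zv\|\le a\sqrt N+\nu.$$
Thus $\sqrt N(1-a)\le2\nu$. The vector $ar$ has no negative entries, so $\|(Zv)_-\|\le\nu$. It follows that $\|(Zv)_+\|\ge\sqrt N-2\nu>\nu$. Hence $\hat w(Z)=v$, which proves (6).

By (6), $\Delta\le9\nu/\sqrt M+2\cdot\mathbf 1\{N<M/2\}$. Take $L^2$ norms, and use Fact A.2 together with $9(\sqrt d+\sqrt2)\le22\sqrt d$. ∎

This completes the proofs of the four main theorems. They do not depend on the remaining appendices.

## Appendix D: Upper Bounds by Gradient Descent

The two-step scheme of Lahoti et al. also attains the improved orders, after a change of initialization and hyperparameters. The plan is theirs: the first step gives weak alignment, which lets the second step ignore the noise patches.

Set $\varepsilon=10^{-5}$, $\beta=\varepsilon/\sqrt k$ and $\eta=2k/(\beta\varepsilon)$. For CNNs, let $m=M=\lceil\sigma^2d/\varepsilon^3\rceil$. For LCNs, let $M=\max(\lceil\sigma^2d/\varepsilon^3\rceil,100)$ and $m=kM$. Split $n=2m$ samples into two halves and start at $\theta^0=0$.

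In step $s=1,2$, replace each filter $w$ by the normalization of $w-\eta\nabla_w\ell_s$, leaving a zero vector at zero. Here $\ell_s$ is the mean squared loss on half $s$. Set the bias to $\beta$ after step 1 and to $10^{-2}$ after step 2.

**Proposition D.1.** *This algorithm is equivariant. If (1) holds and $kd$ is large enough, its expected risk is at most $1/400$.*

*Proof.* Write $z_j=y_jx_j$. Then
$$-\nabla_w\ell_s=\frac2m\sum_j(1-f(z_j))\sum_{i\text{ read by }w}\mathbf 1\{|\langle w,z_j^{(i)}\rangle|\ge b\}\,z_j^{(i)}. \tag{7}$$
This formula gives equivariance, with the maps $V$ of Theorems 6.2 and 7.2.

Fix one filter. It reads $kM$ patches in each half. Except with probability $2e^{-100/8}\le2\varepsilon$, at least $M/2$ of them carry the signal in each half. Assume this from now on.

*Step 1.* Initially $f=0$ and $b=0$. By (7), the filter becomes the unit vector $u$ in the direction of $w^\star+\tau g$, where $\tau\le2\sigma\sqrt{k/M}$. By Markov's inequality, $\langle g,w^\star\rangle^2\le1/\varepsilon$ and $\|g\|^2\le d/\varepsilon$, except with probability $2\varepsilon$. Then $\tau\|g\|\le\sqrt k$ by the choice of $M$. Also $\tau|\langle g,w^\star\rangle|\le1/2$ for large $kd$, by (1). Therefore
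$$\lambda:=\langle u,w^\star\rangle\ge\frac{1/2}{1+\sqrt k}\ge2\beta.$$

*Step 2.* The current filters are independent of the second half. Consider the event that, in each of its $mk$ patches, the noise contributes at most $\beta/2$ in absolute value to the preactivation. It fails with probability at most $2mk\,e^{-\beta^2/(8\sigma^2)}$. This is below $\varepsilon$ for large $kd$, by (1) and $m=O(kd)$.

On this event every patch without signal is inactive. Let $J$ index the samples whose signal our filter reads. For $j\in J$, write the signal patch of $z_j$ as $w^\star+\sigma g_j$ and put $\xi_j=\sigma\langle u,g_j\rangle$. This patch is active, since $\lambda+\xi_j>\beta$. The residual is therefore
$$\alpha_j:=1-f(z_j)=(1-\lambda+\beta)-\xi_j.$$
As $|\xi_j|\le\beta/2$, these residuals are at least $\beta/2$ and lie within a factor $3$ of each other. By (7), the final filter $w$ has the direction of $w^\star+e$, where
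$$e=\frac uA+\sigma\sum_{j\in J}p_jg_j,\qquad A=\frac{2\eta}m\sum_{j\in J}\alpha_j\ge\frac1\varepsilon,\qquad p_j=\frac{\alpha_j}{\sum_{l\in J}\alpha_l}\le\frac6M.$$

The component of $e$ along $u$ has length at most $\varepsilon+\beta/2\le2\varepsilon$. Now condition on the first half, the positions and all preactivations. This fixes the $p_j$, while the components of the $g_j$ orthogonal to $u$ remain independent standard Gaussians. So the component of $e$ orthogonal to $u$ has second moment at most $6\sigma^2d/M\le6\varepsilon^3$. Its length exceeds $\varepsilon$ with probability at most $6\varepsilon$.

*Risk.* In total, $\|e\|\le3\varepsilon$ except with probability $11\varepsilon$, and this bound implies $\langle w,w^\star\rangle\ge1-6\varepsilon$. Hence
$$\|1-\langle w,w^\star\rangle\|_{L^2}\le6\varepsilon+2\sqrt{11\varepsilon}<0.022.$$
Lemma 5.3 completes the proof. ∎

## Appendix E: Two Remarks on the Statements

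**The term $40k$.** The original lower bound proofs assume $n\ge40k$ in their last step. The constant $40$ cannot be part of the conclusion. To see this, fix $k,d$, take $n=8k$ and let $\sigma\to0$. Each position is absent from the sample with probability at most $e^{-8}$.

For the LCN algorithm of Theorem 6.2, inequality (6) and Lemma 5.3 bound the limiting expected risk by $(2e^{-4}+0.01)^2<1/400$.

For FCNs, scan the normalized vectors $y_jx_j$ in order. Keep each one whose inner products with those already kept are below $1/2$, stopping at $k$ vectors. Use them as weights, set the other weights to zero, and take $b=10^{-2}$. This algorithm is equivariant, and the kept vectors converge to the distinct means that occur in the sample. Its limiting expected risk is at most $10^{-4}+e^{-8}<1/400$.

**The bias assumption.** Theorem 6.1 fails if $b=0$ is allowed. Take $\sigma=1/k$, $d=k^2$ and $n=\lceil k^{3/2}\rceil$. Set $b=0$ and give all $k$ nodes the weight $\bar w=\frac1n\sum_jy_jx_j$, or zero if $\|\bar w\|>1$. This algorithm is $\mathcal U_F$-equivariant. We have
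$$\mathbb E(1-k\langle\bar w,\mu_t\rangle)^2\le\frac{k+1}n,\qquad \mathbb E\|\bar w\|^2\le\frac1k+\frac{k+1}n.$$
The risk of $k\langle\bar w,\cdot\rangle$ on $Q_{\mu_t}$ is $(1-k\langle\bar w,\mu_t\rangle)^2+\|\bar w\|^2$. The fallback to zero adds at most $\mathbb P(\|\bar w\|>1)\le\mathbb E\|\bar w\|^2$ in expectation. So the expected risk is $O(k^{-1/2})$, although $n=o(\sigma^2k^2d)$.
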